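# Anchor Budgets: Counting the Unanchored Targets a Replay Buffer Can Afford

Claude

*Autonomous unpublished manuscript*

## Summary

A bootstrap target is *unanchored* when no transition in the buffer updates the value that it queries. Endpoint Replay (Panahi et al., 2026) is built to remove such targets, because a coreset made entirely of them can diverge. This paper asks how many a buffer can tolerate. We answer for fitted linear prediction with random features that are correlated along trajectories. A buffer with $k$ transitions and $d$ features has a budget of $|k-d|$, and each unanchored target costs at most $H=\gamma^2/(1-\gamma^2)$. Within the budget, learning converges wherever the unanchored targets lie. The price $H$ cannot be lowered.

## Contribution(s)

1. We prove that, with $q$ unanchored targets, the spectral radius of the fitted update is asymptotically at most $\gamma\sqrt{1+q/|k-d|}$. The buffer may be any subset of any collection of trajectories, and $d$ may be smaller or larger than $k$.

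   **Context:** Guarantees for trajectory data first remove every unanchored target (Lazaric et al., 2012; Che et al., 2024). Guarantees based on concentration need many more transitions than features (Perdomo et al., 2023). Those results allow more general features than ours.

2. We prove matching divergence results. For $d>k$ the bound is exact in the worst case. For $d<k$ it gives the critical $H$ up to an additive $2k/d$, which is negligible for long chains.

   **Context:** Divergence on finite batches has been observed in experiments (Wang et al., 2021; Panahi et al., 2026). We know of no earlier threshold in terms of the number of unanchored targets.

3. We show that the benefit of chaining arrives abruptly, at chain length $H$. Somewhat longer chains support a number of features proportional to $k$. Somewhat shorter chains can fail with $O(k/H)$ features.

   **Context:** Panahi et al. (2026) compare a connected chain with coresets of isolated transitions. Our results cover the buffers in between.

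## Abstract

Discarding a transition from a replay buffer leaves its predecessor bootstrapping from a value that is no longer trained. How often can this happen before learning diverges? We study fitted Sarsa on a fixed buffer of $k$ transitions, $q$ of them unanchored, with $d$ autoregressive Gaussian features, as $k$ and $d$ grow in proportion. The iteration converges with high probability when $q\gamma^2/(1-\gamma^2)$ stays below $|k-d|$ by a fixed factor. This holds for every arrangement of the transitions and every degree of temporal correlation, and the constant is sharp on both sides of $d=k$. For $\gamma=0.99$, keeping every tenth transition of a trajectory can diverge with anywhere from $0.025k$ to $9k$ features. A chain of $k$ ten-step transitions converges throughout that range.

## 1 Introduction

A replay buffer gives a value function both its training inputs and its labels. When the buffer is compressed by selecting transitions (Isele and Cosgun, 2018), many labels come to depend on values that are never trained. Panahi et al. (2026) named these *unanchored bootstrap targets* and showed empirically that they can cause divergence even on on-policy data. Their remedy, Endpoint Replay, stores a connected chain of $n$-step transitions. Real buffers often lie between a perfect chain and isolated transitions, because episodes time out, actors send fragments, and old data is evicted selectively. It is therefore useful to know how much anchoring is enough.

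Existing theory mostly covers two cases. In the first, everything is anchored, so that a finite-sample version of the on-policy contraction of Tsitsiklis and Van Roy (1997) is available. Lazaric et al. (2012) arrange this by zeroing the last bootstrap of a trajectory. Che et al. (2024) prove convergence of over-parameterized target TD after closing each truncated trajectory with a self-loop. In the second case, the buffer is large enough for its empirical matrices to concentrate, and a population spectral radius decides convergence (Wang et al., 2021; Perdomo et al., 2023).

The closest work in the proportional regime is that of Brellmann et al. (2024), who derive a deterministic equivalent for LSTD with random features. Their fixed-point equation is analogous to ours. They assume that the empirical TD matrix has a positive definite symmetric part, which a single unanchored target violates. Our update matrix is also, up to the discount, the least-squares estimate of a vector autoregression. Tu et al. (2022) study how the risk of that estimate depends on the number of trajectories, whereas we need its spectral radius.

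In this paper, we show that a simple count controls stability in a model of temporally correlated features. The main ingredient is a deterministic inequality in which each unanchored target contributes at most one negative eigenvalue of bounded size. We transfer it to the random update matrix using the matrix concentration theorem of Bandeira et al. (2024). All proofs are in the supplementary materials.

## 2 Problem Formulation

The data consists of independent trajectories. Along each one, the state-action pair at time $t$ has features $\phi_t\in\mathbb R^d$ with

$$\phi_{t+1}=\rho\,\phi_t+\sigma\,\varepsilon_{t+1},\qquad \sigma^2\doteq1-\rho^2,\qquad 0\le\rho<1,$$

where $\phi_0,\varepsilon_1,\varepsilon_2,\dots$ are independent standard Gaussian vectors. The parameter $\rho$ measures how alike consecutive pairs look. All pairs have the same feature distribution, so there is no distribution shift.

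A *buffer* is any set of $k$ distinct transitions $t\to t+1$. The last transition of a trajectory may be terminal, in which case it does not bootstrap. The stored set and the termination times are chosen independently of the features. A stored nonterminal transition $t\to t+1$ is *unanchored* if $t+1\to t+2$ is not stored, and $q$ is the number of such transitions. A *chain* is a maximal run of consecutive stored transitions.

Let $X,X'\in\mathbb R^{k\times d}$ have rows $\phi_t^\top$ and $\phi_{t+1}^\top$, with a zero row in $X'$ at termination. Let $g\in\mathbb R^k$ hold the rewards, and let $\gamma\in(0,1)$. We idealize a target network by solving each regression exactly before refreshing the target, taking the minimum-norm solution when $d>k$:

$$\theta_{j+1}=X^{+}(g+\gamma X'\theta_j),\qquad M\doteq\gamma X^{+}X'.$$

Write $\operatorname{rad}(M)$ for the spectral radius. If $\operatorname{rad}(M)<1$, the iterates converge for all $g$ and $\theta_0$. If $\operatorname{rad}(M)>1$, they are unbounded for every $g$ and almost every $\theta_0$. For $d<k$, an invertible linear map of the features leaves $\operatorname{rad}(M)$ unchanged, so any nonsingular feature covariance is allowed.

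We fix $\gamma$ and $\rho$, and let $k\to\infty$ with $d/k\to c\in(0,\infty)\setminus\{1\}$. *With high probability* means with probability tending to one. We say that learning *converges* or *diverges* when $\operatorname{rad}(M)<1$ or $\operatorname{rad}(M)>1$ with high probability. Buffers of $n$-step transitions between times $0,n,2n,\dots$ fit the same model, with $\gamma^n$ and $\rho^n$ in place of $\gamma$ and $\rho$.

## 3 The Anchor Budget

In this section we first give an informal account of what an unanchored target costs. We then state what can be proved.

### 3.1 The price of one unanchored target

Suppose that $d>k$ and $\rho=0$. A unit error at an unanchored target is copied back along a long chain with weights $\gamma,\gamma^2,\dots$, whose squares sum to

$$H\doteq\frac{\gamma^2}{1-\gamma^2}.$$

Interpolating labels of unit squared norm gives a prediction of variance about $1/(d-k)$ at a new point. Errors at the $q$ unanchored targets therefore feed back on themselves with a gain of about $Hq/(d-k)$.

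This is only a heuristic. It ignores correlated features, isolated eigenvalues, and the case $d<k$. Nevertheless, the same ratio governs the general case.

### 3.2 Convergence and divergence on either side of the budget

**Convergence within the budget:** For every buffer and every $\rho$, with high probability,

$$\operatorname{rad}(M)\le(1+o(1))\,\gamma\sqrt{1+\frac{q}{|k-d|}}. \tag{1}$$

Thus learning converges whenever $\limsup Hq/|k-d|<1$. The bound does not depend on the chain lengths, the gaps between chains, or the number of terminal transitions. We prove it in **Theorem 1, Appendix A.2**, where we also extend it to bounded non-Gaussian innovations.

**Divergence beyond the budget:** Take $q$ nonterminal chains of length $L$ from distinct trajectories, so that $|k-d|/q\to L|1-c|$. By (1), learning converges for every $\rho$ if $H<L|1-c|$. We show in **Theorem 2, Appendix A.3** that it diverges for some $\rho$ if

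$$H>L(c-1)\quad(c>1),\qquad\qquad H>L(1-c)+\frac2c\quad(c<1).$$

The conditions meet for $c>1$. For $c<1$ their ratio tends to one as $L$ grows. Some term of order $1/c$ is necessary, as the case $L=1$ shows, but we do not determine its best constant.

**An abrupt change at chain length $H$:** Fix $\eta\in(0,1)$. Chains of length at least $(1+\eta)H$ converge for all $c<\eta/(1+\eta)$, however close $\gamma$ is to one. Chains of length at most $(1-\eta)H$ can diverge for every $c\ne1$ between $2/(\eta H)$ and $2$. A constant-factor change in chain length thus changes the safe number of features by a factor of order $H$. This is **Corollary 1, Appendix A.3**.

## 4 The impact of the budget on coreset design

Table 1 evaluates our results at $\gamma=0.99$, where $H\approx49.25$. The last two rows model the Interval and Endpoint coresets of Panahi et al. (2026). The divergence ranges in the third and fourth rows come from **Corollary 2, Appendix A.3**.

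| Buffer of $k$ transitions | Converges for every $\rho$, by (1) | Diverges for some $\rho$ |
|---|---|---|
| Separate chains of length 100 | $c<0.50$ or $c>1.50$ | $0.55\le c<1.49$ |
| Separate chains of length 25 | $c>2.98$ | $0.08\le c<2.97$ |
| One trajectory, every 100th transition deleted | $c<0.50$ or $c>1.50$ | $1<c<1.42$ |
| One trajectory, every 10th transition kept | $c>50.3$ | $0.025\le c<9.15$ |
| One chain of 10-step transitions | all $c$ | none |

*Table 1: Proved ranges of $c=\lim d/k$, always excluding $c=1$. The entries are computed from the theorems and are not simulations.*

Very little damage can be enough. Deleting one percent of a trajectory opens a substantial window of divergence. The window lies next to $d=k$, so for an over-parameterized model, enlarging a fragmented buffer can make learning unstable.

The budget also shows that $n$-step transitions help in two ways. They keep the chain connected, and they lower the price of any remaining break to $\gamma^{2n}/(1-\gamma^{2n})$, which is about $4.5$ for $n=10$. With $d=k/2$, bound (1) allows one break per 9 ten-step transitions, compared with one per 99 one-step transitions. An endpoint coreset can therefore tolerate a fair amount of eviction from its interior.

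## 5 Conclusion

We asked how many unanchored targets a replay buffer can afford, and found the answer $|k-d|(1-\gamma^2)/\gamma^2$ for autoregressive features. Below this number, their placement does not matter. The constant is sharp for both under- and over-parameterized models.

The analysis concerns linear prediction with squared loss, exact regression steps and a fixed buffer. It does not cover learned features, the expectile loss, or selection rules that inspect the features. Whether a similar budget holds in those settings is open.

### Broader Impact Statement

This work is theoretical. It may help in designing smaller replay buffers, but its guarantees rest on a stylized feature model and do not certify deployed agents.

# Supplementary Materials

## A Theory for buffers with unanchored targets

We write $\langle a,b\rangle=a^*b$, and $s_{\min}$ for the smallest singular value. Positive constants $C,c_0$ may depend on $\rho$, $c$ and any fixed radius or margin, but not on $k$ or the buffer. We take $k$ large, and index pairs and transitions by time, leaving the trajectory implicit.

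The buffer involves $N\doteq k+q$ pairs: $k$ sources and $q$ unanchored targets. Let $K$ be their $N\times N$ covariance, with entries $\rho^{|t-u|}$ within a trajectory and zero across trajectories. Its eigenvalues lie in $[1/\kappa,\kappa]$, where $\kappa\doteq(1+\rho)/(1-\rho)$.

Let $f_t$ be the columns of $K^{1/2}$. Let $U,U'\in\mathbb R^{k\times N}$ have rows $f_t^\top$ and $f_{t+1}^\top$, with a zero row in $U'$ at termination. Rescaling the features does not change $M$, so we take $X=UW$ and $X'=U'W$, where $W\in\mathbb R^{N\times d}$ has independent $\mathcal N(0,1/d)$ entries. For complex $y$, define

$$V_y\doteq U-yU',\qquad F_y\doteq V_yU^\top,\qquad B_y\doteq U^\top V_y .$$

Let $\Pi$ be the diagonal projection onto the terminal transitions. For each terminal transition $t$, enlarge $\mathbb C^N$ by a new orthogonal unit vector $n_t$, and set $f_{t+1}\doteq\rho f_t+\sigma n_t$. For $w\in\mathbb C^k$, put $p=\sum_t w_tf_t=U^\top w$ and $p'=\sum_t w_tf_{t+1}$. The inner products $\langle f_t,f_u\rangle=\rho^{|t-u|}$ give three properties.

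1. **[Stationarity]** $\|p'\|=\|p\|$.
2. **[Innovations]** $\|p'-\rho p\|^2=\sigma^2\|w\|^2$.
3. **[Termination]** The projection of $p'$ onto $\mathbb C^N$ is $U'^\top w+\rho U^\top\Pi w$, and the remainder has squared norm $\sigma^2\|\Pi w\|^2$.

We use the following result.

**Matrix concentration** (Bandeira et al., 2024, Theorem 2.2). *Let $Z=A_0+\sum_i\xi_iA_i$, with self-adjoint $D\times D$ coefficients and independent standard Gaussians $\xi_i$. Let $Z_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$ for a free semicircular family $(s_i)$. Put $\mathsf s^2=\|\sum_{i\ge1} A_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-e^{-t^2}$, the spectra of $Z$ and $Z_{\rm free}$ are within Hausdorff distance $C\sqrt{\mathsf{sv}}(\log D)^{3/4}+C\mathsf vt$, where $C$ is universal.*

### A.1 A deterministic equivalent for the spectral radius

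We first reduce the spectral radius to a deterministic quantity. For $r<1$, let

$$\Lambda_r\doteq\{b(1-z):\ 1/\kappa\le b\le\kappa,\ |z|\le r\}.$$

This compact set avoids zero and lies in the sector $|\arg\lambda|\le\arcsin r$.

**Lemma 1 (Sector Bound).** *For $|y|\le r<1$ and $a,b\in\mathbb C$,*

$$s_{\min}(aI+bF_y)\ge\tfrac{1-r}{2}\min_{\lambda\in\Lambda_r}|a+b\lambda|.$$

*In particular, the eigenvalues of $F_y$ lie in $\Lambda_r$.*

*Proof.* Take a unit vector $w$, and put $\eta=\|\Pi w\|^2$ and $\chi=\langle p',p\rangle/\|p\|^2$. The three properties give

$$\sigma^2=\|p\|^2(1+\rho^2-2\rho\operatorname{Re}\chi),\qquad|\chi|^2\|p\|^2\le\|p\|^2-\sigma^2\eta.$$

Substituting the first relation into the second yields

$$|\chi-\eta\rho|^2\le(1-\eta)(1-\eta\rho^2)\le(1-\eta\rho)^2.$$

The matrix $(I-y\rho\Pi)F_y$ has entries $\langle f_t,f_u\rangle-y\langle f_{t+1},f_u\rangle$, including in the terminal rows. Therefore

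$$w^*(I-y\rho\Pi)(aI+bF_y)w=(1-y\eta\rho)(a+b\lambda),\qquad\lambda=\|p\|^2\Big(1-\frac{y(\chi-\eta\rho)}{1-y\eta\rho}\Big).$$

Here $\lambda\in\Lambda_r$, because $|1-y\eta\rho|\ge1-\eta\rho$. The claim follows from $|1-y\eta\rho|\ge1-r$ and $\|I-y\rho\Pi\|\le2$. ∎

**Definition 1.** Let $\alpha=1$ if $d<k$ and $\alpha=0$ if $d>k$. For $|y|<1$ and $m\in\mathbb C$, put

$$R\doteq(\alpha I+mF_y)^{-1},\qquad T\doteq mU^\top RV_y,\qquad\beta\doteq\|T\|_F^2/d.$$

For $d<k$, call $m$ *admissible* at $y$ if $R$ exists and $\operatorname{Tr}T=d$. For $d>k$, the admissible value is $m=1-k/d$, and then $T=U^\top F_y^{-1}V_y$ has trace $k$. The *critical radius* $r_*$ is the supremum of the $r\le1$ for which the disc $|y|<r$ carries a holomorphic admissible $m(y)$ with $m(0)>0$ and $\beta<1$.

**Lemma 2.** *We have $r_*>0$, and $m(y)$ is unique on $|y|<r_*$. Moreover:*

*(a) If $|y|<r_*$ and $|y|\le r<1$, then $|\arg m|\le\arcsin r$ and $|m|+\|R\|\le C$.*

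*(b) For fixed $\delta>0$, we have $\beta\le1-c_0$ on $|y|\le(1-\delta)r_*$.*

*(c) If $r_*<1$, some $y_*$ with $|y_*|=r_*$ has an admissible $m$ with $\operatorname{Re}m>0$ and $\beta=1$.*

*Proof.* If $d>k$, then $m$ is constant and $\beta(0)=k/d$. Everything except (b) then follows from Lemma 1 and continuity.

If $d<k$, admissibility reads

$$\sum_{j=1}^k\frac1{1+m\lambda_j}=k-d, \tag{2}$$

where $\lambda_j$ are the eigenvalues of $F_y$. At $y=0$ these are positive, so there is a unique positive solution. The corresponding $T$ is symmetric, with trace $d$ and nonzero eigenvalues $m\lambda_j/(1+m\lambda_j)<1$. Hence $\beta(0)<1$. At any admissible point,

$$|m\,\partial_m\operatorname{Tr}T|=|\operatorname{Tr}T-\operatorname{Tr}T^2|\ge d(1-\beta).$$

The implicit function theorem thus applies wherever $\beta<1$. This gives $r_*>0$ and, with the identity theorem, uniqueness.

For (a), let $\vartheta=\arcsin r$. Equation (2) excludes $m=0$. It also excludes $\vartheta<|\arg m|<\pi-\vartheta$, since the summands would then have imaginary parts of one strict sign. By continuity from $y=0$, we get $|\arg m|\le\vartheta$. Consequently $|1+m\lambda|\ge(1+|m\lambda|)\cos\vartheta$ on $\Lambda_r$. Lemma 1 now bounds $R$, and (2) gives $k-d\le Ck/|m|$.

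For (c), by (a), every cluster value of $m$ at a boundary point is admissible, with $\operatorname{Re}m>0$ and $\beta\le1$. The cluster set is connected and (2) has finitely many solutions, so $m$ extends continuously to the closed disc. If $\beta<1$ on the whole boundary, the implicit function theorem extends $m$ to a larger disc, contradicting the definition of $r_*$.

For (b), in both cases $\beta(0)\le1-c_0$, using the bound on $m(0)$ when $d<k$. For each matrix $Z$ with $\|Z\|_F=1$, the holomorphic function $\operatorname{Tr}(Z^*T)/\sqrt d$ maps $|y|<r_*$ into the unit disc. Its modulus at zero is at most $\sqrt{1-c_0}$. The Schwarz–Pick lemma bounds its modulus away from one on $|y|\le(1-\delta)r_*$, uniformly in $Z$. ∎

We connect $r_*$ to $M$ through the linearization

$$\mathcal L(y)\doteq\begin{pmatrix}\alpha I_k&X-yX'\\X^\top&-(1-\alpha)I_d\end{pmatrix}.$$

Up to sign, its Schur complement is $X^\top(X-yX')$ if $d<k$ and $(X-yX')X^\top$ if $d>k$. So, when $X$ has full rank, $\mathcal L(y)$ is singular exactly when $y\neq0$ and $\gamma/y$ is an eigenvalue of $M$. It is a Gaussian matrix with mean $A_0=\operatorname{diag}(\alpha I,-(1-\alpha)I)$ and coefficients

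$$A_{ab}=\frac1{\sqrt d}\begin{pmatrix}0&V_ye_ae_b^\top\\e_be_a^\top U^\top&0\end{pmatrix},\qquad a\le N,\ b\le d.$$

Let $\mathcal L_{\rm free}(y)$ be the corresponding free operator. We factor it on Fock space, in the manner of Haagerup (1997) and Lehner (1999).

**Lemma 3.** *Let $m$ be admissible at $y$. If $\beta<1$, then $\|\mathcal L_{\rm free}(y)^{-1}\|\le C(1-\beta)^{-2}$, where $C$ also depends on a bound for $|m|+\|R\|$. If $\beta=1$, then $\mathcal L_{\rm free}(y)$ is not invertible.*

*Proof.* Write $i=(a,b)$. Realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. Put

$$\mathsf A^+=\sum_i A_i\otimes l_i,\qquad\mathsf A^-=\sum_i A_i\otimes l_i^*,\qquad G=\operatorname{diag}(R,-mI_d).$$

Then $\mathsf A^-G\mathsf A^+=\sum_i A_iGA_i=\operatorname{diag}\big(-mF_y,\frac{\operatorname{Tr}T}{md}I\big)$. By admissibility this equals $A_0-G^{-1}$. Hence

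$$\mathcal L_{\rm free}=(1+\mathsf A^-G)\,G^{-1}\,(1+G\mathsf A^+).$$

For a block diagonal matrix $Y=\operatorname{diag}(Y_1,Y_2)$, direct multiplication gives

$$\mathcal S(Y)\doteq(G\mathsf A^+)^*Y(G\mathsf A^+)=\operatorname{diag}\Big(\tfrac{|m|^2\operatorname{Tr}Y_2}{d}\,UU^\top,\ \tfrac{\operatorname{Tr}(V_y^*R^*Y_1RV_y)}{d}\,I\Big).$$

With $P=\operatorname{diag}(0,I_d)$, we have $\mathcal S^2(P)=\beta P$, and $\mathcal S(I-P)$ is a bounded multiple of $P$. Thus, for $j\ge1$,

$$\|(G\mathsf A^+)^j\|^2=\|\mathcal S^j(I)\|\le C\beta^{\lfloor(j-1)/2\rfloor}.$$

The map $Y\mapsto(\mathsf A^-G)Y(\mathsf A^-G)^*$ has the same two properties, so the same bound holds for $(\mathsf A^-G)^j$. If $\beta<1$, Neumann series invert both outer factors.

If $\beta=1$, let $x_0$ be a unit vector in the range of $P$ tensored with the vacuum, and let $x_j=(-G\mathsf A^+)^jx_0$. These vectors lie in different levels of Fock space, so they are orthogonal, and $\|x_{2j}\|=1$. The sum $\sum_{j<2J}x_j$ has norm at least $\sqrt J$, while $1+G\mathsf A^+$ maps it to $x_0-x_{2J}$. So $\mathcal L_{\rm free}$ is not bounded below. ∎

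A nearly singular non-normal matrix need not have a nearby eigenvalue, so proving divergence takes one more estimate. Let $\mathcal G$ be the event that $\|W\|\le C$ and all $\min(k,d)$ singular values of $X$ are at least $1/C$. Since $c\ne1$, standard Gaussian singular value bounds show that $\mathcal G$ has high probability for a suitable $C$. We use the fractional moment method of Aizenman and Molchanov (1993).

**Lemma 4.** *For each $y$ with $|y|\le r<1$, $\ \mathbb E\big[\mathbb I_{\mathcal G}\log^+\|\mathcal L(y)^{-1}\|\big]\le C\log d$.*

*Proof.* Write $X'=SX+Y$, where $S$ is a partial permutation matrix and $Y$ holds the $q$ unanchored target rows. Let $\mathcal L_0$ be $\mathcal L(y)$ with $Y$ set to zero. Up to sign, its Schur complement is $X^\top(I-yS)X$ or $(I-yS)XX^\top$. The Hermitian part of $I-yS$ is at least $(1-r)I$, so $\|\mathcal L_0^{-1}\|\le C$ on $\mathcal G$. In particular, $\det\mathcal L$ is a nonzero polynomial in the features, and $\mathcal L$ is almost surely invertible.

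With $\mathcal E=\mathcal L_0-\mathcal L$, we have

$$\mathcal L^{-1}=\mathcal L_0^{-1}+\mathcal L_0^{-1}\mathcal E\mathcal L_0^{-1}+\mathcal L_0^{-1}\mathcal E\mathcal L^{-1}\mathcal E\mathcal L_0^{-1}.$$

On $\mathcal G$ this gives

$$\|\mathcal L^{-1}\|\le C\Big(1+\sum_{t,b}\big|y(\mathcal L^{-1})_{k+b,\,t}\big|\Big),$$

where $t$ ranges over the unanchored transitions and $b\le d$.

The feature $Y_{tb}$ occurs only once in $\mathcal L$, so the determinant is affine in it. The corresponding summand is the modulus of $\partial\log\det\mathcal L/\partial Y_{tb}$. It therefore equals zero or $|Y_{tb}-z|^{-1}$, with $z$ determined by the other features. Given those features, $Y_{tb}$ is Gaussian with variance at least $1/(\kappa d)$. The square root of each summand thus has mean at most $Cd^{1/4}$. Hence $\mathbb E[\mathbb I_{\mathcal G}\|\mathcal L^{-1}\|^{1/2}]\le Cd^{9/4}$, and Jensen's inequality finishes the proof. ∎

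**Proposition 1.** *Fix $\epsilon>0$. With high probability, $\operatorname{rad}(M)\le(1+\epsilon)\gamma/r_*$. If $\limsup r_*<1$, then also $\operatorname{rad}(M)\ge(1-\epsilon)\gamma/r_*$ with high probability.*

*Proof.* **Step 1:** We compare smallest singular values. The Hermitian dilation of $\mathcal L(y)$ has $\mathsf s\le C$ and $\mathsf v\le Cd^{-1/2}$ for $|y|\le1$, because $U$ and $V_y$ are bounded. Apply matrix concentration with $t=d^{1/4}$ on a net of mesh $1/d$. Both $\mathcal L_{\rm free}$ and, on $\mathcal G$, $\mathcal L$ are $C$-Lipschitz in $y$. So, with high probability,

$$\sup_{|y|\le1}\Big|\,\|\mathcal L(y)^{-1}\|^{-1}-\|\mathcal L_{\rm free}(y)^{-1}\|^{-1}\Big|\le d^{-1/5}, \tag{3}$$

where a missing inverse has infinite norm. By Lemmas 2 and 3, for each fixed $\delta>0$, the inverse $\mathcal L(y)^{-1}$ then exists and is bounded on $|y|\le(1-\delta)r_*$. This proves the upper bound.

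**Step 2:** We find an eigenvalue. Suppose that $r_*\le r<1$. Fix $\delta>0$ with $(1+\delta)r<1$, and fix a small $\eta>0$. Consider the annulus $(1-\eta)r_*\le|y|\le(1+\delta)r_*$. Let $\omega$ be its harmonic measure at the point $y_*$ of Lemma 2(c). The outer circle has mass

$$\omega_\eta=\log\tfrac1{1-\eta}\Big/\log\tfrac{1+\delta}{1-\eta}.$$

Suppose that $\mathcal G$ and (3) hold, and that $\mathcal L$ is invertible throughout the annulus. Then $u(y)=\log\|\mathcal L(y)^{-1}\|$ is subharmonic there, so $u(y_*)\le\int u\,d\omega$. Lemma 3 and (3) give $u(y_*)\ge\frac15\log d$. Step 1 bounds $u$ on the inner circle by a constant depending on $\eta$. Hence, for large $d$,

$$\int_{\text{outer circle}}\mathbb I_{\mathcal G}\,u^+\,d\omega\ge\tfrac16\log d.$$

By Lemma 4 and Markov's inequality, this has probability at most $C\omega_\eta$, with $C$ independent of $\eta$. Let $k\to\infty$ and then $\eta\to0$. With high probability, $\mathcal L(y)$ is singular for some $|y|\le(1+\delta)r_*$. Since $\delta$ can be arbitrarily small, this proves the lower bound. ∎

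### A.2 Convergence within the budget

The critical radius depends on the whole arrangement of the buffer. The next lemma removes all of that dependence except the count $q$.

**Lemma 5 (Counting Inequality).** *Let $|y|<1$ and $\operatorname{Re}m>0$, and suppose that $Q=(I+mB_y)^{-1}$ exists. With $\ell=1+\rho^2-2\rho\operatorname{Re}y$,*

$$(1-|y|^2)\|Q\|_F^2\le q+\frac{2\ell}{\sigma^2}\operatorname{Re}\frac{\operatorname{Tr}[Q^*(I-Q)]}{m}.$$

*Proof.* Define the Hermitian matrix

$$\Omega\doteq\frac{\ell}{\sigma^2}(B_y+B_y^*)-(1-|y|^2)I.$$

Since $B_yQ=(I-Q)/m$, the claim says that $\operatorname{Tr}(Q^*\Omega Q)\ge-q$. We show that $Q^*\Omega Q$ has at most $q$ negative eigenvalues, each at least $-1$.

**Step 1:** We show that $\Omega$ is nonnegative on a subspace of codimension $q$. For $x\in\mathbb C^N$, let $v=K^{1/2}x$, and suppose that $v$ vanishes at the $q$ unanchored targets. Extend $v$ by zero to all integer times on each trajectory. Summing over all times and trajectories,

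$$x^*B_yx=\sum_t\bar v_t(v_t-yv_{t+1}),\qquad\|x\|^2=v^*K^{-1}v\le\sigma^{-2}\sum_t|v_t-\rho v_{t+1}|^2.$$

The inequality holds because $K$ is a principal block of the covariance over all integer times. Its inverse is at most the same block of the full inverse, whose quadratic form is the right side.

By Plancherel's theorem, it now suffices to prove that

$$(1-|y|^2)\,|1-\rho\zeta|^2\le2\ell\operatorname{Re}(1-y\zeta)\qquad\text{for }|\zeta|=1.$$

Put $e=\sqrt{1-|y|^2}$. Then

$$\ell=|1-\rho\bar y|^2+\rho^2e^2,\qquad2\operatorname{Re}(1-y\zeta)=e^2+|\bar y-\zeta|^2.$$

The triangle inequality gives $e|1-\rho\zeta|\le|1-\rho\bar y|\cdot e+\rho e\cdot|\bar y-\zeta|$. Cauchy–Schwarz then gives the required bound. So $\Omega$, and hence $Q^*\Omega Q$, has at most $q$ negative eigenvalues.

**Step 2:** We show that $\Omega+(I+mB_y)^*(I+mB_y)\succeq0$, which is equivalent to $Q^*\Omega Q\succeq-I$. Take any $x\in\mathbb C^N$. Form $p$ and $p'$ from $w=V_yx$, so that $p=B_yx$. With $\mu=m\sigma^2$, the quadratic form in question is

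$$J=|y|^2\|x\|^2+2\sigma^{-2}\operatorname{Re}\big[(\mu+\ell)\langle x,p\rangle\big]+\sigma^{-4}|\mu|^2\|p\|^2.$$

Expanding $\|w\|^2=\langle V_yx,w\rangle$, and using the termination property with $\Pi w=\Pi Ux$, gives

$$\langle yx,p'\rangle=\langle x,p\rangle-\|w\|^2+\rho\bar y\|\Pi w\|^2.$$

For any $a,b\in\mathbb C$, the termination property also gives

$$\big\|yx+\sigma^{-2}(ap'+bp)\big\|^2\ge\sigma^{-2}|a|^2\|\Pi w\|^2.$$

Suppose that $a+b\bar y=\mu+\ell$. Expanding this square and using the innovations property yields

$$\begin{aligned}\sigma^4J\ge{}&\Big[\,|\mu|^2\|p\|^2+2(\operatorname{Re}a)\|p'-\rho p\|^2-\|ap'+bp\|^2\Big]\\&+\sigma^2\Big[\,|a|^2-2\rho\operatorname{Re}(a\bar y)\Big]\|\Pi w\|^2.\end{aligned} \tag{4}$$

We choose $a$ and $b$ to make both brackets nonnegative. Let $\nu=\mu+1+\rho^2$. Since $\operatorname{Re}\mu>0$, we have $|\nu|>2\rho|y|$. Set

$$\psi=\arg(\nu-2\rho y),\qquad a_0=\operatorname{Re}(\nu e^{-i\psi}),\qquad a=a_0e^{i\psi},\qquad b=-2\rho\cos\psi\,e^{i\psi}.$$

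Because $a_0=|\nu-2\rho y|+2\rho\operatorname{Re}(ye^{-i\psi})$, we can also write

$$a=\nu-\rho y+\rho\bar ye^{2i\psi},\qquad b=-\rho(1+e^{2i\psi}).$$

Hence $a+b\bar y=\nu-\rho(y+\bar y)=\mu+\ell$, as required.

Since $a\bar b=-2\rho\operatorname{Re}a$, the terms in $\langle p,p'\rangle$ cancel in the first bracket of (4). By stationarity, what remains is $\|p\|^2$ times

$$|\mu|^2+2a_0(1+\rho^2)\cos\psi-a_0^2-4\rho^2\cos^2\psi=|\mu|^2-\big(\operatorname{Re}(\mu e^{-i\psi})\big)^2+\sigma^4\cos^2\psi\ge0.$$

The second bracket equals

$$a_0|\nu-2\rho y|=\operatorname{Re}\big[\bar\nu(\nu-2\rho y)\big]\ge|\nu|\big(|\nu|-2\rho|y|\big)>0.$$

Thus $J\ge0$. ∎

**Theorem 1.** *Fix $\rho\in[0,1)$ and $\epsilon>0$. For any sequence of buffers with $d/k\to c\in(0,\infty)\setminus\{1\}$, with high probability,*

$$\operatorname{rad}(M)\le(1+\epsilon)\,\gamma\sqrt{1+\frac q{|k-d|}}.$$

*In particular, learning converges if $\limsup Hq/|k-d|<1$.*

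*Proof.* By Proposition 1, it suffices to show that $r_*^{-2}\le1+q/|k-d|$. This is clear if $r_*=1$. Otherwise, work at the point $y_*$ of Lemma 2(c), where $\|T\|_F^2=d$. Since $\operatorname{Tr}T=\min(k,d)$,

$$\|I-T\|_F^2=(k+q)-2\min(k,d)+d=q+|k-d|.$$

If $d<k$, then $I-T=(I+mB_{y_*})^{-1}=Q$. Moreover $\operatorname{Tr}[Q^*(I-Q)]=\operatorname{Tr}T-\|T\|_F^2=0$, so the last term of Lemma 5 vanishes.

If $d>k$, apply Lemma 5 with real $m\to+\infty$. Then

$$Q=I-mU^\top(I+mF_{y_*})^{-1}V_{y_*}\longrightarrow I-T,$$

and the last term tends to zero.

In both cases we obtain $(1-r_*^2)(q+|k-d|)\le q$, which is the required bound. ∎

**Non-Gaussian features.** Theorem 1 also holds when the coordinates of $\phi_0,\varepsilon_1,\dots$ are independent, centered, uniformly bounded and of unit variance. We use the universality theorem of Brailovskaya and van Handel (2024), as stated in Theorem 2.4 of Bandeira et al. (2024). Consider a self-adjoint $D\times D$ matrix that is a constant plus independent centered summands of norm at most $b$. With probability at least $1-De^{-t}$, its spectrum is within Hausdorff distance $C(\mathsf vt^{1/2}+b^{1/3}\mathsf s^{2/3}t^{2/3}+bt)$ of that of the Gaussian matrix with the same mean and covariance.

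Each innovation coordinate contributes a summand with $b\le Cd^{-1/2}$ to the dilation of $\mathcal L(y)$. Taking $t=\log^2d$ on a polynomially fine net gives (3) with error $o(1)$. This is all that the upper bound in Proposition 1 needs, since invertibility of $\mathcal L(0)$ also shows that $X$ has full rank.

### A.3 Divergence beyond the budget

At $y=\rho$ the matrix $F_y$ is triangular, and $\beta$ can be computed exactly. On each trajectory, list the stored source times as $t_1<t_2<\cdots$. Let $\Delta_j=t_{j+1}-t_j$, with $\Delta_j=\infty$ for the last one. We read $0^0$ as $1$.

**Lemma 6.** *Suppose that $\rho>0$ and the buffer has no terminal transitions. Let $\bar c=\min(d/k,1)$ and*

$$\Psi\doteq\bar c^{\,2}\sum_{\text{trajectories}}\ \sum_j\frac{1-\rho^{2\Delta_j}}{1-\rho^2}\sum_{i\le j}(1-\bar c)^{2(j-i)}\rho^{2(t_j-t_i)}.$$

*If $\Psi\ge d$ for all large $k$, then for each $\epsilon>0$, $\operatorname{rad}(M)\ge(1-\epsilon)\gamma/\rho$ with high probability.*

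*Proof.* The rows $f_{t_j}-\rho f_{t_j+1}$ of $V_\rho$ are orthogonal and have norm $\sigma$. Within a trajectory, $(F_\rho)_{ji}=\sigma^2\rho^{t_j-t_i}$ for $i\le j$, and the other entries vanish. Hence $F_\rho=\sigma^2(I-\Gamma)^{-1}$, where the only nonzero entries of $\Gamma$ are $\Gamma_{j+1,j}=\rho^{\Delta_j}$.

Every eigenvalue of $F_\rho$ equals $\sigma^2$. So for $d<k$, the only admissible $m$ satisfies $m\sigma^2/(1+m\sigma^2)=d/k$. In both regimes it follows that

$$T=\frac{\bar c}{\sigma^2}\,U^\top(I-\Gamma)\,\big(I-(1-\bar c)\Gamma\big)^{-1}\,V_\rho.$$

The columns $f_{t_j}-\rho^{\Delta_j}f_{t_{j+1}}$ of $U^\top(I-\Gamma)$ are orthogonal, with squared norms $1-\rho^{2\Delta_j}$. The inverse in the middle has entries $(1-\bar c)^{j-i}\rho^{t_j-t_i}$ for $i\le j$. Therefore $\|T\|_F^2=\Psi$.

If $\Psi\ge d$, no admissible value at $y=\rho$ has $\beta<1$. Thus $r_*\le\rho$, and Proposition 1 applies. ∎

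**Theorem 2.** *Fix $L\ge1$. Let the buffer consist of $q=k/L$ nonterminal chains of length $L$ from distinct trajectories. Put*

$$H_*\doteq\begin{cases}L(c-1),&c>1,\\ L(1-c)+2/c,&c<1.\end{cases}$$

*If $\rho^2/(1-\rho^2)>H_*$, then for each $\epsilon>0$, $\operatorname{rad}(M)\ge(1-\epsilon)\gamma/\rho$ with high probability. In particular, if $H>H_*$, learning diverges for every $\rho<\gamma$ sufficiently close to $\gamma$.*

*Proof.* Let $h=\rho^2/(1-\rho^2)$. We verify that $\Psi\ge d$ for large $k$. If $c>1$, then $\Psi=k+hq$, and the claim follows from $h>L(c-1)$.

Now let $c<1$. The hypothesis is strict, so for large $k$ it also holds with $d/k$ in place of $c$, and we write $c$ for $d/k$. With $z=(1-c)^2\rho^2$, summing geometric series gives

$$\frac\Psi q=\frac{c^2}{1-z}\Big[L+(1-z^L)\Big(h-\frac z{1-z}\Big)\Big].$$

Since $d=cLq$, the inequality $\Psi\ge d$ is equivalent to

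$$(1-z^L)\Big(h-\frac z{1-z}\Big)\ge L(1-c)\Big(1+\frac{(1-c)\sigma^2}c\Big).$$

We have $\sigma^2\le1/h$. From $z\le e^{-2c}$ we also get

$$\frac z{1-z}\le\frac1{2c},\qquad1-z^L\ge\frac L{L+1/(2c)}.$$

It therefore suffices to show that

$$h-\frac1{2c}\ge L'\Big(1+\frac1{ch}\Big),\qquad L'\doteq L(1-c)+\frac1{2c}.$$

The hypothesis says that $h>L'+3/(2c)$. In particular $L'\le h$, so the right side is at most $L'+1/c$, which is less than the left side. ∎

For $c>1$, letting $h$ decrease to $H_*$ makes $\gamma/\rho$ tend to $\gamma\sqrt{1+1/(L(c-1))}$. So Theorem 1 gives the exact worst-case spectral radius for these buffers.

For $c<1$, a term of order $1/c$ in $H_*$ cannot be avoided. When $L=1$, we have $F_y=(1-\rho y)I$ and

$$\beta=\frac dk\Big(1+\frac{\sigma^2|y|^2}{|1-\rho y|^2}\Big)\le\frac{d/k}{1-|y|^2}.$$

Hence $r_*^2\ge1-d/k$, and learning converges for every $\rho$ whenever $H<1/c-1$.

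**Corollary 1.** *Consider the buffers of Theorem 2, and let $\eta\in(0,1)$. If $L\ge(1+\eta)H$ and $c<\eta/(1+\eta)$, learning converges for every $\rho$. If $L\le(1-\eta)H$ and $2/(\eta H)<c<2$ with $c\ne1$, it diverges for some $\rho$.*

*Proof.* In the first case $L(1-c)>H$, so Theorem 1 applies. In the second case $H_*<L+2/c<H$, so Theorem 2 applies. ∎

**Corollary 2.** *Let the buffer come from a single nonterminating trajectory.*

*(a) Suppose that every $n$th transition is kept, and let $\bar c=\min(c,1)$. Learning diverges for some $\rho$ if*

$$\bar c^{\,2}\,\frac{1-\gamma^{2n}}{1-\gamma^2}>c\,\big(1-(1-\bar c)^2\gamma^{2n}\big).$$

*(b) Suppose that every $(L+1)$th transition is deleted, and let $\rho=0$. Learning diverges if $0<L(c-1)<H(1-\gamma^{2L})$.*

*Proof.* For (a), every gap except the last equals $n$, so

$$\frac\Psi k\longrightarrow\frac{\bar c^{\,2}(1-\rho^{2n})}{(1-\rho^2)\big(1-(1-\bar c)^2\rho^{2n}\big)}.$$

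By continuity, this limit exceeds $c$ for some $\rho<\gamma$. Apply Lemma 6.

For (b), we have $d>k$, $K=I$ and $F_y=I-yS$, with $S$ as in Lemma 4. The matrix $T$ is the identity on the source coordinates. Its column at the target of a chain of length $L$ has nonzero entries $-y,\dots,-y^L$. Hence

$$\beta(y)\longrightarrow\frac1c\Big(1+\frac1L\sum_{j=1}^L|y|^{2j}\Big).$$

By hypothesis this limit exceeds one at $|y|=\gamma$, and so also at some smaller radius. Thus $\limsup r_*<\gamma$, and Proposition 1 gives divergence. ∎
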